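# The Cost of Estimating Shortfall Risk in Monotone Factor Models

Claude

*Autonomous unpublished manuscript*

When large losses are rare, stochastic root finding for Utility-Based Shortfall Risk needs a good importance sampler. We construct one for portfolios whose positions are increasing functions of independent risk factors, arbitrary in number and distribution. The loss function is nonnegative. Let $N$ be the size of the model, and let $e^\Lambda$ bound the normalized second moment of plain Monte Carlo. At fixed accuracy, a step of the root search takes $\exp(O(\tau(\Lambda)\log^3N\log\Lambda))$ real arithmetic operations, where $\tau(\Lambda)-1$ is the largest treewidth spanned by at most $\Lambda$ factors in the dependence graph. Suppose that, apart from boundedly many global factors, the common factors have bounded density on a $D$-dimensional lattice and interact locally. The cost then falls to $O(N\log^5N)\exp(\Lambda^{1-1/D+o(1)})$. Under the randomized Exponential Time Hypothesis, the exponent $1-1/D$ is optimal for every $D\ge2$, already in the Normal Copula Model. The algorithms rest on an unbiased estimator whose second moment is controlled by a moment of the integrand of order just above one.

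*Subject classifications:* shortfall risk; stochastic root finding; importance sampling; rare events; portfolio credit risk; computational complexity.

## 1. Introduction

Utility-Based Shortfall Risk (SR) is the capital $s$ at which the expected penalty $E[l(L-s)]$ of a portfolio loss $L$ falls to a threshold $\lambda$. Dunkel and Weber (2010) computed it by stochastic approximation. In their experiments, convergence was slow for heavy tails and for rare defaults. Exponential twisting repaired this in a weakly correlated credit portfolio, and they expected that suitable variance reduction could be designed for other models. We ask for which dependence structures this is possible, and at what cost.

We consider sums of increasing functions of independent risk factors. Let $N$ be the size of the model and $\Lambda$ the rarity parameter of §2.2. For a bounded penalty, $\Lambda$ is of order $\log(1/\lambda)$, and the worst-case cost of plain Monte Carlo is exponential in $\Lambda$. We find that the cost is governed by the most strongly interconnected group of about $\Lambda$ factors. At fixed accuracy, and per step of the root search, our results are as follows.

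(1) For every dependence graph, $\exp(O(\tau(\Lambda)\log^3N\log\Lambda))$ operations suffice under a second-moment bound. Here $\tau(\Lambda)-1$ is the largest treewidth of a subgraph with at most $\Lambda$ vertices (Theorem 4.4).

(2) On the lattice $\mathbb Z^D$, with boundedly many factors per site and boundedly many global factors, $O(N\log^5N)\exp(\Lambda^{1-1/D+o(1)})$ operations suffice. After polynomial preprocessing, the bound for $D=2$ also holds on planar networks. A moment of any fixed order above one is enough, so plain Monte Carlo may have infinite variance (Theorem 4.1).

(3) Under the randomized Exponential Time Hypothesis, the exponent $1-1/D$ cannot be lowered for $D\ge2$, even in the Normal Copula Model with quadratic loss. The exponent of $\Lambda$ in (1) is likewise optimal on every class of networks with $\tau(k)=k^{\alpha+o(1)}$, $\alpha>0$, whose extremal subgraphs can be constructed efficiently, if $O(\log N)$ factors per node are allowed (Theorem 5.1).

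The main idea is simple. We choose several nearly disjoint sets of factors, such that freezing any one set makes the remaining model tractable. Sampling a single set crudely can produce an enormous variance, because a large loss may be caused by that set. By independence, however, a large loss is rarely caused mainly by all of the sets at once. A harmonic mean of the conditional estimates exploits this and is exactly unbiased.

Earlier efficiency results for dependent losses, such as those of Glasserman et al. (2008) and Deo and Murthy (2021), are asymptotic and keep the number of factors fixed. He et al. (2021) tune a given family of samplers during root finding. For independent discrete summands there are polynomial approximation schemes (Li and Shi 2014), and the knapsack case has been brought to subquadratic and then almost linear time (Feng and Jin 2024, Chen et al. 2026). For planar graphs, Jung and Shah (2007) approximate logarithms of partition functions, and Nederlof (2020) counts small patterns in subexponential time. Our problem requires relative accuracy in the expectation itself, and a large loss need not be caused by a small set of factors.

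Several tools are borrowed. The frozen sets follow the shifting technique of Baker (1994), in the fractional form of Dvořák (2016). The harmonic mean is an instance of the balance heuristic of Veach and Guibas (1995). We also use hazard rate twisting (Juneja and Shahabuddin 2002), divide-and-conquer particle methods (Lindsten et al. 2017, Kuntz et al. 2021), and conditional particle runs (Andrieu et al. 2010). The lower bounds adapt methods of Marx (2007, 2010).

Section 2 sets up the problem. The estimator is constructed in §3 and applied to networks of factors in §4. Section 5 treats the Normal Copula Model, and §6 concludes.

## 2. Shortfall Risk in Monotone Factor Models

### 2.1. The Portfolio

Let $(\xi_v)_{v\in V}$ be finitely many independent real random variables, called *factors*. The portfolio loss is
$$L=\sum_{i=1}^m\varphi_i\big((\xi_v)_{v\in I_i}\big),$$
where $\emptyset\ne I_i\subseteq V$ and each position $\varphi_i$ is a real Borel function, increasing in every argument. Monotonicity is always meant in the weak sense. The size of the model is $N=|V|+\sum_i|I_i|$, and we assume $N\ge3$.

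Real arithmetic operations, powers, comparisons and uniform random numbers have unit cost. So does an evaluation of the loss function or of the quantile function of a factor. Evaluating $\varphi_i$ costs $|I_i|$.

The *dependence graph* $G$ joins two factors if they belong to a common $I_i$. A *tree decomposition* of a graph assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. Every clique then lies in a bag. The *treewidth* is the smallest achievable maximal bag size, minus one. We set
$$\tau_G(k)=1+\max\{\text{treewidth of }H:\ H\subseteq G\text{ has at most }k\text{ vertices}\}.$$
This is a version of the separation profile of Benjamini et al. (2012).

**Definition 2.1.** A portfolio *lives on a graph $\mathcal N$ with multiplicity $\rho$* if its factors are of three kinds:

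- at most $\rho$ global factors, which any position may use;
- private factors, each used by a single position, at most $\rho$ per position;
- local factors, placed on given vertices of $\mathcal N$, at most $\rho$ per vertex. Local factors used by the same position must lie on equal or adjacent vertices.

**Remark 2.2.** A decomposition of an induced subgraph of $\mathcal N$ with bags of size at most $w$ yields one of the corresponding part of $G$ with bags of size at most $\rho(w+2)$. Replace each vertex by its local factors and add the global factors everywhere. For each position, attach a copy of a bag containing its local factors, enlarged by its private factors. In particular, $\tau_G(k)\le\rho(\tau_{\mathcal N}(k)+2)$.

### 2.2. The Estimation Problem

For an increasing function $l:\mathbb R\to[0,\infty)$ and $\lambda>0$, put
$$g(s)=E[l(L-s)],\qquad \mathrm{SR}_\lambda=\inf\{s:g(s)\le\lambda\}.$$
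Convex $l$ gives the convex risk measure SR, and $l=\mathbf 1_{(0,\infty)}$ gives Value-at-Risk (VaR).

**Problem 2.3.** We are given an interval $[a,b]$ containing $\mathrm{SR}_\lambda$, and numbers $\beta\in(0,1]$ and $\Lambda\ge3$ with
$$E\big[(l(L-a)/\lambda)^{1+\beta}\big]\le e^{\beta\Lambda}.\tag{1}$$
For given $\varepsilon\in(0,1/2]$ and $\zeta>0$, find $\hat s$ such that, with probability at least $2/3$,
$$\mathrm{SR}_{(1+\varepsilon)\lambda}\le\hat s\le \mathrm{SR}_{(1-\varepsilon)\lambda}+\zeta.\tag{2}$$

If $L\le L_+$, then (1) holds with $\beta=1$ and any $\Lambda\ge2\log(l(L_+-a)/\lambda)$. The accuracy enters our bounds only through
$$\Gamma=\varepsilon^{-2}J\log J,\qquad J=2+\max\{0,\log_2((b-a)/\zeta)\}.$$

## 3. The Importance-Sampling Algorithm

We write $\mu f=\int f\,d\mu$, and $[x]$ for the unit mass at $x$.

### 3.1. Compression of a Distribution

Fix $\delta\in(0,1]$ and let $n=\lceil64/\delta^2\rceil$. Let $U$ have the density
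$$h(u)=1+\tfrac\delta2(2u)^{\delta/2-1},\qquad 0<u<\tfrac12,$$
and let $U'$ be independent of $U$ and uniform on $(\frac12,1)$. Denote by $\nu$ the average of $n$ independent copies of the probability measure
$$h(U)^{-1}[U]+\big(1-h(U)^{-1}\big)[U'].\tag{3}$$
Since $E[h(U)^{-1}]=\frac12$, the mean of $\nu$ is Lebesgue measure on $(0,1)$.

**Lemma 3.1.** *Every decreasing $f:(0,1)\to[0,\infty)$ satisfies $\|\nu f\|_3\le\|f\|_{L^{1+\delta}(0,1)}$.*

**Proof.** We may assume that the right side is finite and that $\int f=1$. Then $f(u)\le1/u$. For $x\ge0$, Taylor's formula gives
$$x^{1+\delta}-1-(1+\delta)(x-1)\ge\tfrac\delta2(x-1)^2\max\{1,x\}^{\delta-1}.$$
Hence
$$\int f^{1+\delta}\ge1+\tfrac\delta2Q,\qquad Q:=\int_0^1(f(u)-1)^2u^{1-\delta}\,du.$$
Let $Q_1$ and $Q_2$ be the contributions of $(0,\frac12)$ and $(\frac12,1)$ to $Q$.

Integrating $f-1$ against the two terms of (3) gives a centered variable $X=X_1+X_2$. We have $1/h(u)\le(4/\delta)u^{1-\delta/2}$ and $|f(u)-1|\le1/u$. For $k=2,3$, it follows that
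$$E|X_1|^k=\int_0^{1/2}h^{1-k}|f-1|^k\le(4/\delta)^{k-1}Q_1.$$
On $(\frac12,1)$ we have $|f-1|\le1$, so $E|X_2|^k\le4Q_2$. Thus $E|X|^k\le(8/\delta)^{k-1}Q$, and
$$E(\nu f)^3=1+\frac{3EX^2}{n}+\frac{EX^3}{n^2}\le1+\Big(\frac{3\delta}8+\frac{\delta^2}{64}\Big)Q\le\|f\|_{1+\delta}^{1+\delta}\le\|f\|_{1+\delta}^3.\qquad\square$$

To *compress* a distribution with quantile function $q$ is to replace it by the image of $\nu$ under $u\mapsto q(1-u)$. We also compress finite lists of weighted scenarios. Sort the scenarios by decreasing loss, represent them by consecutive subintervals of $(0,1)$, and give each the $\nu$-mass of its interval. In both cases at most $2n$ atoms remain, and the mean of the result is the original measure.

A compression is *anchored* at a scenario with interval $I$ if the law of $\nu$ is reweighted by $\nu(I)/|I|$. By symmetry, it suffices to reweight the first pair $(U,U')$. Its density becomes
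$$\frac2{|I|}\big(\mathbf 1_I(u)+(h(u)-1)\mathbf 1_I(u')\big).$$
To sample from it, draw a uniform point of $I$. If the point is below $\frac12$, use it as $U$ and draw $U'$ as before. Otherwise use it as $U'$ and draw $U$ from the density $2(h-1)$. The anchor always keeps positive mass.

Lemma 3.1 is a hypercontractive inequality with constant one. It passes to products by the classical argument of Bonami (1970).

**Lemma 3.2.** *Let $1\le p\le3$. For $k=1,2$, let $\mu_k$ be a probability measure on a Euclidean space, and let $\hat\mu_k$ be a random, finitely supported probability measure with $\|\hat\mu_kf\|_3\le\|f\|_{L^p(\mu_k)}$ for all increasing Borel $f\ge0$. If $\hat\mu_1$ and $\hat\mu_2$ are independent, the same inequality holds for $\hat\mu_1\otimes\hat\mu_2$ and $\mu_1\otimes\mu_2$.*

**Proof.** The function $\bar f(x)=\hat\mu_2f(x,\cdot)$ is increasing. Conditioning on $\hat\mu_2$ and using Minkowski's inequality in $L^{3/p}$, we obtain
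$$\|\hat\mu_1\bar f\|_3^p\le\Big\|\int\bar f^{\,p}d\mu_1\Big\|_{3/p}\le\int\|\bar f(x)\|_3^p\,\mu_1(dx)\le\iint f^p\,d\mu_2\,d\mu_1.\qquad\square$$

Now fix an integer $r\ge2$ and an increasing $f:\mathbb R\to[0,\infty)$. Regard $F=f(L)$ as a function of the factors. Compress the law of each factor independently with $\delta=1/(2r)$, and let $\hat P$ be the product of the results. Under $\hat P$ each factor has $O(r^2)$ values, however many factors there are. The mean of $\hat P$ is the joint law of the factors. By Lemmas 3.1 and 3.2,
$$\|\hat PF^p\|_3\le\|F^p\|_{1+1/(2r)},\qquad\text{where from now on } p:=1+2/r.\tag{4}$$

### 3.2. Conditional Simulation

Throughout this subsection $\hat P$ is fixed, and all configurations are taken from its finite support. We also write $\hat P$ for its marginals.

Let $S\subseteq V$, and suppose that a decomposition of $G-S$ with $O(N)$ bags of size at most $w$ is given, $w\ge1$. By Bodlaender and Hagerup (1998), it can be converted into a rooted binary decomposition with $O(N)$ bags of size at most $3w$ and $d=O(\log N)$ levels. The conversion takes time $w^{O(1)}N\log N$.

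For a node $t$, let $\partial_t$ be the intersection of its bag with its parent's bag, empty at the root. Let $O_t$ be the rest of its bag. The sets $O_t$ partition $V\setminus S$. Let $V_t$ be their union over the subtree of $t$. Assign each position $i$ to a node whose bag contains $I_i\setminus S$, and let $L_t$ be the sum of the positions assigned to the subtree of $t$. Then $L_t$ depends only on the factors in $S\cup\partial_t\cup V_t$.

A *free run* proceeds as follows.

- Draw the values $y$ of the factors in $S$ from $\hat P$, and freeze them.
- Visit the nodes from the leaves upward. For each configuration $e$ of $\partial_t$, form the following measure on configurations of $V_t$:
$$\tilde\mu_{t,e}=\sum_z\hat P(z)\,[z]\otimes\bigotimes_{t'\text{ child of }t}\mu_{t',(e,z)|_{\partial_{t'}}},\tag{5}$$
where $z$ runs through the configurations of $O_t$.
- Compress $\tilde\mu_{t,e}$ according to the loss $L_t$, with $\delta=1/(rd)$ and fresh random numbers. Call the result $\mu_{t,e}$.
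- Return $\mu=[y]\otimes\mu_{\mathrm{root}}$.

A *run anchored at* a full configuration $x$ differs in two respects. It uses $y=x_S$, and at each node $t$ it anchors the compression of $\tilde\mu_{t,x_{\partial_t}}$ at $x_{V_t}$. By induction this scenario has positive mass, so the run is well defined and $\mu(x)>0$. We denote its expectation by $E^x$.

**Lemma 3.3.** *Either run costs $r^{O(w)}N\log^5N$ operations. Put $\gamma(y)=(E_{\hat P}[F^p\mid \xi_S=y])^{1/p}$. A free run satisfies*
$$E[(\mu F)^3\mid y]\le\gamma(y)^3,\tag{6}$$
*and, for every configuration $x$ and every functional $\Psi\ge0$,*
$$E[\mu(x)\Psi(\mu)]=\hat P(x)\,E^x[\Psi(\mu)].\tag{7}$$

**Proof.** Store an atom as its weight, its loss, the value $z$, and pointers to atoms of the children. A bag has $r^{O(w)}$ configurations, and a compressed list has $O(r^2\log^2N)$ atoms. Forming and sorting the lists (5) at all nodes therefore takes the stated time.

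For (6), fix $y$. We claim that, if the subtree of $t$ has at most $k$ levels, then
$$\|\mu_{t,e}f(L_t)\|_3\le\|f(L_t)\|_{(1+\delta)^k}$$
for all $e$ and all increasing $f\ge0$. The norm on the right integrates the factors in $V_t$ under $\hat P$. Because $(1+\delta)^d\le \exp(1/r)\le p\le2$, the claim implies (6).

We argue by induction, and put $p_0=(1+\delta)^{k-1}$. For fixed $z$, the loss $L_t$ is a constant plus the losses of the children, and the measures of distinct children are independent. Apply Lemma 3.2 to their images under these losses. It bounds the $L^3$-norm of the integral of $f(L_t)$ against the $z$-th product in (5) by the $L^{p_0}$-norm of $f(L_t)$ given $z$. At a leaf this bound is trivial. Averaging over $z$ with Minkowski's and Jensen's inequalities gives
$$\|\tilde\mu_{t,e}f(L_t)\|_3\le\|f(L_t)\|_{p_0}.$$
Now apply Lemma 3.1 conditionally on $\tilde\mu_{t,e}$, and the last inequality to $f^{1+\delta}$:
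$$\|\mu_{t,e}f(L_t)\|_3\le\big\|\tilde\mu_{t,e}f(L_t)^{1+\delta}\big\|_3^{1/(1+\delta)}\le\|f(L_t)\|_{(1+\delta)p_0}.$$
This proves the claim.

For (7), both sides involve only runs with $y=x_S$. Let $R_t$ be the ratio of the masses of $x_{V_t}$ under $\mu_{t,x_{\partial_t}}$ and $\tilde\mu_{t,x_{\partial_t}}$, with $0/0=1$. By (5),
$$\mu(x)=\hat P(x_{V\setminus S})\prod_tR_t.$$
Each $R_t$ has conditional mean one given the preceding steps. Reweighting the run by $\prod_tR_t$ thus amounts to reweighting each of these compressions by its own ratio, which is anchoring. Multiplying by the probability $\hat P(x_S)$ of $y=x_S$ gives (7). $\square$

### 3.3. The Estimator

**Definition 3.4.** An *$(r,w)$-cover* of a graph consists of vertex sets $S_1,\dots,S_M$, $M\ge r$, such that each vertex belongs to at most $M/r$ of them. For each $j$, it includes a tree decomposition of the graph without $S_j$, with $O(N)$ bags of size at most $w$.

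Given such a cover of $G$, the estimator is computed as follows.

(1) Generate $\hat P$, and choose $j_0$ uniformly from $\{1,\dots,M\}$.

(2) Perform a free run with $S=S_{j_0}$, obtaining $\mu_{j_0}$. If $\mu_{j_0}F=0$, return $Y=0$.

(3) Draw a configuration $x$ with probability $\mu_{j_0}(x)F(x)/\mu_{j_0}F$.

(4) Independently for each $j\ne j_0$, perform a run with $S=S_j$ anchored at $x$, obtaining $\mu_j$.

(5) With $W_j=\mu_jF$, return the harmonic mean
$$Y=\Big(\frac1M\sum_{j=1}^M\frac1{W_j}\Big)^{-1}.$$

**Theorem 3.5.** *Let an $(r,w)$-cover of $G$ with $M$ sets be given, $r\ge2$. For every increasing $f\ge0$, the estimator costs $r^{O(w)}MN\log^5N$ operations and satisfies*
$$E[Y]=E[f(L)],\qquad \|Y\|_2\le\|f(L)\|_{1+3/r}.$$

**Proof.** The cost follows from Lemma 3.3. Condition on $\hat P$. Let $\Pi$ be the law under which $x\sim\hat P$ and all $M$ runs are anchored at $x$, independently given $x$. All integrals under $\Pi$ below are restricted to $\{F(x)>0\}$, where every $W_j$ is positive.

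By (7), given $j_0=j$, the outcomes $(x,\mu_1,\dots,\mu_M)$ that pass step (2) have density $F(x)/W_j$ with respect to $\Pi$. Averaging over $j$ gives the density $F(x)/Y$. Therefore
$$E[Y\mid\hat P]=E_\Pi[F]=\hat PF,\qquad E[Y^2\mid\hat P]=E_\Pi[FY].$$
The first identity proves unbiasedness.

Let $\gamma_j$ be the function of Lemma 3.3 for $S_j$, and put $A=\|F\|_{L^p(\hat P)}$. Then $\hat P\gamma_j^p=A^p$, and $\gamma_j>0$ wherever $F>0$. The harmonic mean is at most the geometric mean, so the Cauchy–Schwarz inequality yields
$$(E_\Pi[FY])^2\le E_\Pi\Big[F\prod_j\big(W_j^2\gamma_j^{p-3}\big)^{1/M}\Big]\cdot\hat P\Big(F\prod_j\gamma_j^{(3-p)/M}\Big).\tag{8}$$

The function $\gamma_j$ is constant on the support of $\mu_j$. By (7) and (6), with the middle expectation taken over a free run,
$$E_\Pi\big[FW_j^2\gamma_j^{p-3}\big]=E\big[W_j^3\gamma_j^{p-3};\ \gamma_j>0\big]\le A^p.$$
By the inequality of arithmetic and geometric means, the first factor in (8) is at most $A^p$.

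For the second factor we use the inequality of Finner (1992). It states that $E\prod_jh_j\le\prod_j\|h_j\|_\kappa$ for nonnegative functions $h_j$ of independent variables, if $\kappa\ge1$ and each variable enters at most $\kappa$ of them. The exponent conjugate to $p$ is $p'=pr/2$. Take $\kappa=M/r$ and $h_j=\gamma_j^{(3-p)p'/M}$. Then $h_j^\kappa=\gamma_j^{p(3-p)/2}$, and this exponent is at most $p$. Hence $\|h_j\|_\kappa\le A^{(3-p)p'/M}$. By Hölder's inequality, the second factor is at most
$$A\cdot\Big(\hat P\prod_jh_j\Big)^{1/p'}\le A^{4-p}.$$

Altogether $E[Y^2\mid\hat P]\le A^2=(\hat PF^p)^{2/p}$. Taking expectations and using (4), we get $\|Y\|_2\le\|F\|_{p(1+1/(2r))}$. For $r\ge2$, the last exponent is at most $1+3/r$. $\square$

**Remark 3.6.** For a tail probability $\pi=P[L>c]>0$, the theorem gives $E[Y^2]/\pi^2\le\pi^{-6/r}$, compared with $\pi^{-1}$ for plain Monte Carlo. No information about how the event is likely to occur is needed.

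### 3.4. Root Finding

**Corollary 3.7.** *Given an $(r,w)$-cover of $G$ with $M$ sets and $r\ge3/\beta$, Problem 2.3 can be solved with*
$$\Gamma\,e^{6\Lambda/r}\,r^{O(w)}MN\log^5N$$
*operations.*

**Proof.** For $s\in[a,b]$, put $X=l(L-s)/\lambda$ and $\vartheta=3/(r\beta)\le1$. Hölder's inequality and (1) give
$$EX^{1+3/r}\le(EX)^{1-\vartheta}(EX^{1+\beta})^\vartheta\le\max\{1,EX\}\,e^{3\Lambda/r}.$$
The estimator $Y_s$ for $f=l(\cdot-s)$ therefore satisfies
$$\|Y_s\|_2\le\max\{\lambda,g(s)\}\,e^{3\Lambda/r}.\tag{9}$$
Take the median of $O(\log J)$ averages, each of $O(\varepsilon^{-2}e^{6\Lambda/r})$ independent copies. By Chebyshev's and Hoeffding's inequalities, it lies within $\frac\varepsilon2\max\{\lambda,g(s)\}$ of $g(s)$ with probability at least $1-1/(3J)$.

Bisect $[a,b]$ until its length is at most $\zeta$. Move the left endpoint to the midpoint $s$ if the estimate exceeds $\lambda$, and move the right endpoint otherwise. There are at most $J$ steps, so all estimates are accurate with probability at least $2/3$. In that event, a move of the left endpoint implies $g(s)>(1-\varepsilon)\lambda$, and a move of the right endpoint implies $g(s)\le(1+\varepsilon)\lambda$. Thus the left endpoint stays at or below $\mathrm{SR}_{(1-\varepsilon)\lambda}$, and the right endpoint stays at or above $\mathrm{SR}_{(1+\varepsilon)\lambda}$. The final right endpoint satisfies (2). $\square$

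**Remark 3.8.** The variable $Y_s-\lambda$ can also serve as the increment in the Robbins–Monro scheme of Dunkel and Weber (2010). By (9), its variance is bounded on $[a,b]$ even if that of $l(L-s)$ is infinite.

## 4. Networks of Risk Factors

### 4.1. Spatial and Planar Networks

Two sites of $\mathbb Z^D$ are called adjacent if their distance in the maximum norm is one.

**Theorem 4.1.** *Fix $D\ge1$, $\rho$ and $\beta$. For portfolios that live on $\mathbb Z^D$ with multiplicity $\rho$, Problem 2.3 can be solved with*
$$\Gamma\,N\log^5N\,\exp\!\big(O(\Lambda^{1-1/D}(\log\Lambda)^{1/D})\big)$$
*operations. After preprocessing in time polynomial in $N$, the bound for $D=2$ also holds on all graphs that exclude a fixed minor, in particular on planar graphs.*

**Proof.** Put $M=Dr$, and let $S_j$ consist of the sites with some coordinate congruent to $j$ modulo $M$. Each site belongs to at most $D=M/r$ of these sets. Deleting $S_j$ leaves mutually nonadjacent boxes of side $M-1$. The unions of two consecutive slices of a box form a decomposition with bags of size $O(r^{D-1})$. Restrict these to the occupied sites, which can be done by sorting. Remark 2.2 then gives an $(r,O(r^{D-1}))$-cover of $G$. Apply Corollary 3.7 with
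$$r=\big\lceil\max\{3/\beta,\ (\Lambda/\log\Lambda)^{1/D}\}\big\rceil.$$

For graphs excluding a fixed minor, Demaine et al. (2005) partition the vertices, in polynomial time, into $r$ sets such that deleting any one leaves treewidth $O(r)$. Decompositions of width $O(r)$ are then found in time $2^{O(r)}N$ (Bodlaender et al. 2016). This yields an $(r,O(r))$-cover, as for $D=2$. $\square$

### 4.2. Arbitrary Networks

Let $H$ be a connected graph with at most $n$ vertices, $n\ge2$, and with capacities $c(x)\in(0,1]$ on its vertices. A *flow of value $q$* is a random path whose endpoints are independent uniform vertices and which visits each vertex $x$ with probability at most $c(x)/q$. For a vertex set $X$, let $\pi(X)$ be the probability that two independent uniform vertices of $H$ do not lie in a common component of $H-X$. We use the approximate max-flow min-cut theorem for vertex capacities.

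**Theorem 4.2** (Leighton and Rao 1999, Feige et al. 2008). *There is an absolute constant $C$ such that, for any $q>0$, one can find in polynomial time either a flow of value $q$ or a nonempty set $X$ with $c(X)\le Cq\,\pi(X)\log n$.*

The *cutting procedure* applies this theorem recursively with a fixed $q$. Its initial pieces are the components of a graph with at most $n$ vertices. Each piece $H$ receives its own capacities $c_H$. If a flow is found, the procedure stops. Otherwise it removes the cut $X_H$ and treats the components of $H-X_H$ as new pieces.

Every such component $H'$ satisfies
$$\pi(X_H)\le1-(|H'|/|H|)^2\le2\log(|H|/|H'|).$$
The pieces containing a given vertex $x$ form a chain, and $\pi\le1$ for the last of them. If no flow is found, telescoping gives
$$\sum_{H\ni x}c_H(X_H)\le Cq(2\log n+1)\log n.\tag{10}$$

A *drawing* of a graph $G_0$ in $H$ maps its vertices to vertices of $H$, and each edge to a walk between the images of its endpoints. Its *length* is the total number of vertex visits by these walks. Its *congestion* is the largest number of visits to one vertex.

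**Lemma 4.3.** *Suppose that $H$ has total capacity at most $k$ and a flow of value $q$. Fix $\Delta$, and let $G_0$ have at most $q/(2\Delta)$ vertices, with degrees between $1$ and $\Delta$. Sampling from the flow gives, with probability at least $1/2$, a drawing of $G_0$ with length at most $k$ and congestion $O(\log n)$. Consequently $q=O(\tau_H(k)\log n)$.*

**Proof.** Map the vertices of $G_0$ to independent uniform vertices. For each edge, sample the flow path conditionally on its endpoints. There are at most $q/4$ edges, so the expected length is at most $k/4$. The length exceeds $k$ with probability at most $1/4$.

Split the edges into $2\Delta$ matchings. The paths of one matching are independent, and the number visiting a given vertex has mean at most one. This number is at least $j$ with probability at most $1/j!$. A union bound gives congestion $O(\log n)$ with probability at least $3/4$.

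For the last assertion we may assume that $q$ is large. Take for $G_0$ a cubic expander with $\Theta(q)$ vertices, which has treewidth $\Omega(q)$. The union of the paths has a decomposition with bags of size at most $\tau_H(k)$. In every bag, replace each vertex by the endpoints of all edges of $G_0$ whose paths visit it. The paths incident to one vertex of $G_0$ have a connected union, so the result is a tree decomposition of $G_0$. Its bags have size $O(\tau_H(k)\log n)$. $\square$

**Theorem 4.4.** *For every portfolio as in §2.1, Problem 2.3 with $\beta=1$ can be solved with*
$$\Gamma\exp\!\big(O(\tau_G(\Lambda)\log^3N\log\Lambda)\big)$$
*operations.*

**Proof.** Let $\omega$ be positive weights on $V$. Apply the cutting procedure to $G$ with
$$c_H(x)=\min\{1,\Lambda\omega(x)/\omega(H)\},\qquad q=C_1\tau_G(\Lambda)\log N.$$
Every piece has total capacity at most $\Lambda$. For a sufficiently large constant $C_1$, Lemma 4.3 shows that no flow is found. Let $T=O(\tau_G(\Lambda)\log^3N)$ be the right side of (10) with $n=N$.

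Let $S$ consist of the vertices whose capacity was below one when they were removed. By (10),
$$\omega(S)\le\sum_Hc_H(X_H)\frac{\omega(H)}\Lambda=\frac1\Lambda\sum_x\omega(x)\sum_{H\ni x}c_H(X_H)\le\frac T\Lambda\,\omega(V).$$
Give each piece the bag formed by the vertices outside $S$ in its own cut and in the cuts of its ancestors. Adjacent vertices are removed in nested pieces, so these bags decompose $G-S$. Vertices outside $S$ had capacity one when removed, so by (10) the bags have size at most $T$.

Put $r=\lfloor\Lambda/(3T)\rfloor$. If $r<3$, then $\Lambda<9T$. In this case run the bisection of §3.4 with plain Monte Carlo, whose second moment is at most $\lambda^2e^\Lambda$. The cost is $O(\Gamma Ne^{9T})$.

If $r\ge3$, start from $\omega\equiv1$ and repeat the construction $M=\lceil(\Lambda/T)\log N\rceil$ times, each time doubling the weights on the set $S$ just found. The final total weight is at most $Ne^{MT/\Lambda}\le e^{2MT/\Lambda}$. Each vertex is therefore chosen at most $3MT/\Lambda\le M/r$ times, and we have an $(r,T)$-cover. Since $\Lambda/r=O(T)$ and $r\le\Lambda$, Corollary 3.7 gives the stated cost.

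The value $\tau_G(\Lambda)$ need not be known. Start with $q=1$, and restart with twice the value whenever a flow is found. $\square$

## 5. Application: The Normal Copula Model

### 5.1. The Model

In the Normal Copula Model (NCM), obligor $i$ causes the loss
$$v_i\,\mathbf 1\Big\{A_{i0}\epsilon_i+\sum_jA_{ij}Z_j>r_i\Big\},$$
where $v_i>0$, $A_{i0}>0$, $A_{ij}\ge0$, and the $Z_j$ and $\epsilon_i$ are independent standard normal variables. The usual normalization to unit variance only rescales the thresholds. The positions are increasing, so §4 applies, with the $\epsilon_i$ as private factors. It also applies to the $t$-copula model with positive thresholds, whose common scale variable is one more global factor.

### 5.2. Lower Bounds

The randomized Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. We assume it for the model of computation in use, and need the following standard consequence.

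> There are constants $\Delta\ge3$ and $\eta>0$ such that, for every $c>0$, no bounded-error algorithm with running time $\exp(O(n_0^{1-c}))$ approximates the minimum vertex cover size $\mathrm{vc}(G_0)$ within $\eta n_0$ for all graphs $G_0$ with $n_0$ vertices and degrees between $1$ and $\Delta$.

It follows from the sparsification lemma (Impagliazzo et al. 2001), the PCP theorem with quasilinear size (Dinur 2007), and the linear-size reductions of Papadimitriou and Yannakakis (1991); compare Marx (2007).

**Theorem 5.1.** *Assume the randomized ETH, and fix an increasing $l$ with $\mathbf 1_{[2,\infty)}(x)\le l(x)\le e^x$. Consider either of the following classes.*

(1) *The NCMs that live on $\mathbb Z^D$ with multiplicity $8\Delta+1$. Here $D\ge2$, and we put $\alpha=1-1/D$.*

(2) *The NCMs that live with multiplicity $O(\log N)$ on members of a graph class $\mathcal C$. Here $\alpha\in(0,1]$, and for each $k$ one can construct, in time polynomial in $k$, a subgraph of a member of $\mathcal C$ with at most $k$ vertices and treewidth at least $k^{\alpha-o(1)}$.*

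*For no constants $c\in(0,\alpha)$ and $C'>0$ can Problem 2.3 be solved on the class in time $\exp(O(\Lambda^{\alpha-c}\log^{C'}N))$. This remains true if $\beta=1$, $\varepsilon=\frac12$, $\zeta=1$ and $b-a\le\Lambda$.*

The condition on $l$ covers the quadratic loss $(x^+)^2/2$, the exponential loss $e^x$, and VaR.

**Proof.** Let $G_0$ be a vertex cover instance as above, with $n_0$ large.

*Step 1: Drawing the instance.* In case (1), put $k=\lceil n_0^{1/(D-1)}\rceil$ and place the vertices at distinct sites of $\{1,\dots,k\}^{D-1}\times\{0\}$. Split the edges into $2\Delta$ matchings. Any permutation of $\{1,\dots,k\}^{D-1}$ can be realized by $O(k)$ rounds of disjoint swaps of neighbors, computable in polynomial time (Alon et al. 1994). Apply this to the permutation that exchanges the endpoints of a matching, using the last coordinate as time. Draw the edge $uv$ along the trajectory from $u$ to a site above $v$, and then straight down. The drawing has congestion at most $4\Delta$ and length $O(n_0k)=O(n_0^{1/\alpha})$.

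In case (2), apply the cutting procedure, with unit capacities and $q=2\Delta n_0$, to the given subgraphs for $k=2,4,8,\dots$. If it finds no flow, the bags in the proof of Theorem 4.4 show that the treewidth is $O(q\log^2k)$. A flow is therefore found for some $k\le n_0^{1/\alpha+o(1)}$. Repeated use of Lemma 4.3 gives, with high probability, a drawing of length at most $k$ and congestion $O(\log n_0)$.

In both cases, subdivide each edge by two new vertices for every visit of its walk, and place them at the visited vertex. Call the resulting graph $G_1=(V_1,E_1)$, and put $n_1=|V_1|+|E_1|\le n_0^{1/\alpha+o(1)}$. Subdividing an edge twice raises the vertex cover number by exactly one. Hence
$$\mathrm{vc}(G_1)=\mathrm{vc}(G_0)+\tfrac12(|V_1|-n_0)\le n_0+\tfrac12|E_1|.\tag{11}$$

*Step 2: The portfolio.* Define
$$L=A\sum_{v\in V_1}\mathbf 1\{Z_v+\epsilon_v>2t\}+B\sum_{uv\in E_1}\mathbf 1\{Z_u+Z_v+\epsilon_{uv}>t/2\}.$$
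Here $B=\lceil C_0\log n_1\rceil$ for a large constant $C_0$, and $t$ is the least positive integer with $t^2\ge72(\Delta B+\log(8n_1))$. Put $p_1=P[Z_v+\epsilon_v>2t]\le e^{-t^2}$, and choose the integer $A$ so that
$$\theta:=\log\frac{1-p_1}{p_1}-A\in[B-2,B].$$
Then $0<A=O(\log n_1)$. This NCM belongs to the required class and has size $\Theta(n_1)$. Its loss is an integer between $0$ and $L_+=O(n_1\log n_1)$.

Condition on the set $\sigma\subseteq V_1$ of defaulted vertex obligors. The variables $Z_v$ and $\epsilon_{uv}$ remain independent. Call them *regular* if
$$Z_v>5t/6\ \ (v\in\sigma),\qquad |Z_v|<t/6\ \ (v\notin\sigma),\qquad|\epsilon_{uv}|<t/6.$$
Each is irregular with conditional probability at most $\kappa=4e^{-t^2/72}$. For $v\in\sigma$, this follows from $Z_v>t+(Z_v-\epsilon_v)/2$ and the independence of $Z_v-\epsilon_v$ and $Z_v+\epsilon_v$. For $v\notin\sigma$, it follows because the conditioning event has probability at least $1/2$.

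An edge obligor whose three variables are regular defaults exactly when its edge meets $\sigma$. An irregular variable affects at most $\Delta$ edges. Let $u(\sigma)$ be the number of edges that miss $\sigma$. Since $\kappa e^{\Delta B}\le1/(2n_1)$,
$$\tfrac12\le(1-\kappa)^{n_1}\le\frac{E[e^L\mid\sigma]}{e^{A|\sigma|+B(|E_1|-u(\sigma))}}\le(1+\kappa e^{\Delta B})^{n_1}\le2.$$
Also $(1-p_1)^{|V_1|}\ge\frac12$. Up to a factor of four, therefore,
$$Ee^L\ \text{ equals }\ e^{B|E_1|}\,\Sigma,\qquad\Sigma:=\sum_{\sigma\subseteq V_1}e^{-\theta|\sigma|-Bu(\sigma)}.$$

*Step 3: Recovering the vertex cover number.* A minimum cover shows that $\Sigma\ge e^{-\theta\,\mathrm{vc}(G_1)}$. For an upper bound, note that every $\sigma$ satisfies $|\sigma|+u(\sigma)=\mathrm{vc}(G_1)+j$ for some integer $j\ge0$. Let $u'(\sigma)$ count the edges with both endpoints in $\sigma$. The new vertices have degree two, so summing degrees over $\sigma$ gives
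$$|E_1|-u(\sigma)+u'(\sigma)\le2|\sigma|+\Delta n_0.$$
Together with (11), this yields $u(\sigma)+u'(\sigma)\le2j+(\Delta+2)n_0$.

The set $\sigma$ is determined by its restriction to the vertices of $G_0$ and by the set of edges with both or neither endpoint in $\sigma$. Thus at most $2^{n_0}n_1^{2j+(\Delta+2)n_0}$ sets have a given value of $j$. Since $B\ge\theta$ and $e^\theta\ge2n_1^2$, summation over $j$ gives
$$\big|\log Ee^L-B|E_1|+\theta\,\mathrm{vc}(G_1)\big|\le C_\Delta n_0\log n_1,$$
where $C_\Delta$ does not depend on $C_0$. Choose $C_0$ so large that the right side is at most $\theta\eta n_0/2$. The number $\theta$ can be computed to precision $1/n_1$ in polynomial time. By (11), knowing $\log Ee^L$ within $O(\log n_1)$ then determines $\mathrm{vc}(G_0)$ within $\eta n_0$.

*Step 4: Reduction to SR.* For $j=1,\dots,L_++1$, solve Problem 2.3 with $\lambda=e^{-j}$, and call the answer $\hat s_j$. The bounds on $l$ show that $[a,b]=[-2,2L_++1]$ and $\Lambda=4L_++6$ are admissible. By taking medians of repeated runs, we may assume that all answers are correct.

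Since $g(s)\le e^{-s}Ee^L$, (2) gives $\hat s_j-j\le\log Ee^L+2$ for all $j$. Conversely, let $i\in\{0,\dots,L_+\}$ maximize $e^iP[L\ge i]$. The maximum is at least $1$ and at least $Ee^L/(L_++1)$. Hence $j=\lceil-\log P[L\ge i]\rceil+1$ is among the indices used. For this index, $g(i-2)\ge P[L\ge i]>\frac32e^{-j}$, and so $\hat s_j\ge i-2$. It follows that
$$\Big|\max_j(\hat s_j-j)-\log Ee^L\Big|\le\log(L_++1)+4.$$

We have approximated $\mathrm{vc}(G_0)$ by polynomially many calls with $N,\Lambda\le n_0^{1/\alpha+o(1)}$. An algorithm with the excluded running time would do this in time $\exp(n_0^{1-c/\alpha+o(1)})$, contradicting the randomized ETH. $\square$

**Remark 5.2.** Case (1) matches the exponent of Theorem 4.1. If in case (2) also $\tau_{\mathcal N}(k)\le k^{\alpha+o(1)}$ uniformly over $\mathcal N\in\mathcal C$, then Remark 2.2 and Theorem 4.4 give the matching upper bound $\Gamma\exp(O(\Lambda^{\alpha+o(1)}\log^4N))$. Letting $D$ grow in case (1) shows that, without a restriction on the network, no exponent below one is possible under the randomized ETH. This holds even if each obligor loads on at most two common factors.

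## 6. Concluding Remarks

For monotone factor models on lattices and planar networks with bounded multiplicity, one importance sampler works for all exposures, factor distributions and nonnegative increasing loss functions. Under the moment bound (1), and apart from the preprocessing in the planar case, its cost is nearly linear in the size of the portfolio and subexponential in the rarity parameter. Under the randomized ETH, no method tailored to the Normal Copula Model achieves a smaller exponent on lattices.

These are worst-case complexity results. The constants have not been optimized, and we make no claim about numerical performance at moderate thresholds. We do not know whether the factor $\log^3N$ can be removed from the exponent in Theorem 4.4.
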